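# Closed-Form Estimators for Blind Separation of More than Two Sources: False Attractors of the Pairwise Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Closed-form fourth-order estimators separate two real sources in one rotation, and are applied to larger mixtures by sweeping over the signal pairs. We show that this extension can fail even with exact cumulants. Given $n$ sources of kurtosis $\kappa$ and one of kurtosis $-t\kappa$, the extended maximum likelihood (EML) sweep can be attracted to a state in which $n$ outputs are almost clean and the remaining source is lost. As $n\to\infty$, such attractors exist for $t$ between $3.11\ldots$ and $n^2/4$, and both limits are sharp for attractors of this type. One exponential and nine uniform sources already provide an example. For large $n$ and suitable $t$, the same failure affects the combined EML estimator and every weighted estimator with weight above $1/2$. The alternative EML estimator has a false attracting cycle for three sources with suitably close kurtoses.

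**Keywords:** blind source separation, closed-form estimators, higher-order statistics, Jacobi iteration, spurious solutions.

## 1. Introduction

### 1.1. Problem and Motivation

After whitening, the blind separation of $q$ independent real sources amounts to finding an orthogonal matrix. For $q=2$ only one angle is unknown, and it can be read from the argument of a complex combination of cumulants, or centroid. Zarzoso and Nandi [10] develop a general framework for such formulae. It includes the EML estimator of [9], an alternative estimator (AEML), and a rule that combines the two (combEML).

For $q>2$ the formula is applied to each pair of outputs in turn, following Comon [2]. Section 4.3 of [10] reports that this pairwise EML iteration succeeded in all of its authors' experiments. They find this surprising, since the associated criterion is not generally a valid contrast. The present work determines a limit to that success.

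### 1.2. Earlier Work

If all source kurtoses have one sign, the EML sweep optimizes the sum of output kurtoses [3, 10]. If they are also equal, this sum has no spurious local maxima once the common kurtosis is normalized to one. This was proved by Boumal [1] and independently by Jin [5]. With mixed signs, each pair chooses for itself whether to increase or decrease the sum. The convergence theory of Jacobi algorithms for a fixed contrast [6, 7] then does not apply.

Zarzoso et al. [11] embed the EML and AEML in a weighted family and optimize its two-source variance. Spurious attractors are known for other algorithms, such as FastICA with non-polynomial nonlinearities [8] and likelihood-based iterations [4]. To our knowledge, none has been exhibited for the sweeps of [10, 11].

### 1.3. Aim and Structure

Section 2 defines the iteration. Section 3 constructs false attractors of the EML and finds the asymptotic kurtosis window in which they occur. Section 4 treats the combined and weighted estimators, and derives a lower bound on the variance of smooth estimators that avoid false attractors. Section 5 deals with the AEML, and Section 6 concludes. The proofs are gathered in the Appendix.

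### 1.4. Notational Conventions

The sources have zero mean, unit variance and kurtoses (fourth-order cumulants) $\kappa_a$. We put $K=\mathrm{diag}(\kappa_a)$. The outputs are $\mathbf s=G\mathbf x$, where the global matrix $G$ is orthogonal. It is *separating* if it is a signed permutation. Cumulants are exact unless otherwise stated.

Entrywise products and powers are marked by $\circ$. The $e_i$ are the coordinate vectors, $E_{ik}=e_ie_k^T-e_ke_i^T$, and $j=\sqrt{-1}$. The Euclidean norm is $|\cdot|$, and $\angle$ is the principal argument.

## 2. The Pairwise Iteration

### 2.1. The Estimators

Define

$$H=G^{\circ3},\qquad S=HKG^T,\qquad m_{ik}=\sum_a\kappa_aG_{ia}^2G_{ka}^2 .$$

The fourth-order cumulants of the output pair $i<k$ are

$$(\kappa_{40},\kappa_{31},\kappa_{22},\kappa_{13},\kappa_{04})=(S_{ii},S_{ik},m_{ik},S_{ki},S_{kk}).\tag{1}$$

With $U_a=G_{ia}+jG_{ka}$, the statistics of [10] are

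$$\begin{aligned}\gamma&=\kappa_{40}+2\kappa_{22}+\kappa_{04}=\textstyle\sum_a\kappa_a|U_a|^4,\\ \xi_4&=\kappa_{40}-6\kappa_{22}+\kappa_{04}+4j(\kappa_{31}-\kappa_{13})=\textstyle\sum_a\kappa_aU_a^4,\\ \xi_2&=\kappa_{40}-\kappa_{04}+2j(\kappa_{31}+\kappa_{13})=\textstyle\sum_a\kappa_a|U_a|^2U_a^2 .\end{aligned}$$

The EML, the AEML and the weighted estimator of [11] are

$$\theta_{\rm EML}=\tfrac14\angle(\gamma\xi_4),\qquad\theta_{\rm AEML}=\tfrac12\angle\xi_2,\qquad\theta_w=\tfrac14\angle\big(w\gamma\xi_4+(1-w)\xi_2^2\big).$$

The combEML uses the EML if $|\xi_4|>|\xi_2|$, and the AEML otherwise.

A *step* computes the angle $\theta_{ik}$ of a pair and replaces $G$ by $\exp(\theta_{ik}E_{ik})G$. This multiplies each $U_a$ by $e^{-j\theta_{ik}}$. A *sweep* processes all pairs in a fixed order.

### 2.2. Attractors

We call $G$ an *attractor* if two conditions hold:

- Every angle is defined and continuously differentiable near $G$, and vanishes at $G$.
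- For every order of the pairs, the differential of the sweep at $G$ has spectral radius below one.

An attractor captures an open set of initial mixtures at a geometric rate, so a uniformly random orthogonal mixture falls into it with positive probability. By the implicit function theorem, each sweep keeps a nearby attracting fixed point under small perturbations of the cumulants. The failures below therefore survive small sampling errors.

For skew-symmetric $A$, define the linear map $J$ by $\theta_{ik}(e^AG)=-(JA)_{ik}+o(\|A\|)$. The first lemma is the classical convergence criterion for the Gauss–Seidel method.

**LEMMA 1.** *Suppose that all angles are continuously differentiable near $G$ and vanish at $G$, and that $(JE_{ik})_{ik}=1$ for all pairs. If $J$ is self-adjoint and positive definite for an inner product $\sum_{i<k}D_{ik}A_{ik}A'_{ik}$ with $D_{ik}>0$, then $G$ is an attractor.*

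For the EML, the relevant functions are

$$F(G)=\sum_{i,a}\kappa_aG_{ia}^4,\qquad Q(A)=\mathrm{tr}(A^TSA)-3\sum_{i,a}\kappa_aG_{ia}^2X_{ia}^2,\quad X=AG.\tag{2}$$

**LEMMA 2.** *(a) If $S$ is symmetric, $\gamma>0$ for all pairs and $Q$ is positive definite, then $G$ is an EML attractor.*

*(b) At any EML attractor, $S$ is symmetric and $\gamma\xi_4>0$ for all pairs. If also $\gamma>0$ for all pairs, then $Q$ is positive semidefinite.*

## 3. False Attractors of the EML Estimator

### 3.1. Construction

Take $n$ sources of kurtosis $\kappa\ne0$ and one source, numbered $0$, of kurtosis $-t\kappa$. Every $t>0$ is realizable when $\kappa<0$, as with $n$ digital users and an impulsive interferer. Dividing $K$ by $\kappa$ changes neither $\theta_{\rm EML}$, nor $\theta_w$, nor the decision of the combEML. We therefore take

$$K=\mathrm{diag}(-t,1,\dots,1).\tag{3}$$

If source $0$ is spread evenly over $n$ outputs, it contributes only about $-t/n^2$ to the kurtosis of each. Every pair may then see a positive $\gamma$. In that case all steps increase $F$, and $F$ rewards keeping source $0$ spread out.

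To realize this idea, let $0\le c<1$ and put

$$d=1-c,\quad f=1+c,\quad b=\sqrt{1-c^2},\quad\beta=d/n,\quad\sigma=b/\sqrt n .$$

Let $G(c)$ be the rotation with entries

$$G_{00}=c,\qquad G_{k0}=-G_{0k}=\sigma,\qquad G_{kl}=\delta_{kl}-\beta\qquad(k,l\ge1).$$

With $\lambda=1-3\beta+3\beta^2$ and $\lambda'=\lambda-d\beta^2$, we obtain

$$S_{0k}=-\sigma(tc^3+c\sigma^2),\qquad S_{k0}=-\sigma(\lambda'+tc\sigma^2).\tag{4}$$

Hence $S$ is symmetric exactly when

$$tc(c^2-\sigma^2)=\lambda'-c\sigma^2.\tag{5}$$

**THEOREM 3.** *Assume (3), $n\ge6$ and $t\ge3$. Equation (5) has a root $c\in((n+1)^{-1/2},1)$, and every such root satisfies $c^2<t^{-2/3}+1/n$. Put*

$$\alpha=\frac{2(3-(6-d)\beta)}{f^2},\qquad\Lambda=\frac{2n(1-3\beta+d\beta^2)}{d^2f}.$$

*Then $G(c)$ is an EML attractor provided that*

$$\sqrt t\,(c^2+\sigma^2)<1-(n-1)\beta^2,\tag{6}$$

$$(t-1-\alpha)(t-1+\Lambda)>(t+1)^2.\tag{7}$$

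No two source kurtoses sum to zero here, so the two-source applicability condition of the EML holds for every pair. Changing the signs of sources $1,\dots,n$ yields $2^n$ attractors that remain distinct up to the order and signs of the outputs.

### 3.2. Two Examples

*Exponential and uniform sources.* These are the distributions of the first experiment in Section 6 of [10]. Their kurtoses are $6$ and $-6/5$, so one exponential and $n$ uniform sources give $t=5$. Equation (5) becomes

$$1-5c^3+(4cb^2-3d)/n+(3-d)d^2/n^2=0 .$$

For every $n\ge9$, the left side is positive at $c=0.58$ and negative at $c=0.6$. At a root in between, $\alpha<2.41$ and $\Lambda>54$, which gives (7). The left side of (6) is below $0.965$ and its right side is above $0.98$. The EML thus has an attractor at which **no output draws more than 36% of its power from the exponential source**.

*Seven sources.* For $n=6$ and $t=379/114$, Equation (5) has the root $c=2/3$, with $\alpha=29/15$ and $\Lambda=811/15$. After rounding, (6) reads $0.979<0.985$ and (7) reads $22.06>18.70$.

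### 3.3. The Kurtosis Window

Call a sequence of global matrices, with $n\to\infty$, *masking* if

$$\min_{k\ge1}|G_{kk}|\to1\qquad\text{and}\qquad\limsup|G_{00}|<1 .$$

Sources $1,\dots,n$ are then recovered with vanishing interference, while source $0$ is not recovered. No symmetry of $G$ is assumed.

Let $t_*\approx3.114$ be the solution in $(1,\infty)$ of

$$(t-1)(1+t^{-1/3})^2=6.\tag{8}$$

With $c=t^{-1/3}$, the left side equals $(c^{-1}-c^2)(1+c^{-1})^2$. It therefore increases with $t$, and the solution is unique.

**THEOREM 4.** *Assume (3) with $t>0$.*

*(a) For every $\epsilon>0$ and all sufficiently large $n$, the matrices $G(c)$ of Theorem 3 are EML attractors whenever*

$$t_*+\epsilon\le t\le(\tfrac14-\epsilon)n^2 .$$

*They form masking sequences.*

*(b) Conversely, every masking sequence of EML attractors satisfies*

$$\liminf t\ge t_*,\qquad\limsup t/n^2\le\tfrac14 .$$

### 3.4. Unequal Kurtoses

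The failure does not require the $n$ sources to have equal, or nearly equal, kurtoses.

**THEOREM 5.** *For every $B\ge1$ there is $t_0$ with the following property. Let $\kappa_1,\dots,\kappa_n\in[1,B]$ be arbitrary, and let $\kappa_0=-t$ with $t_0\le t\le n$. Then there is a nonempty open set of orthogonal matrices that no EML step can leave, and on which*

$$\max_iG_{i0}^4\le(4B+2)/t .$$

## 4. Combined and Weighted Estimators

### 4.1. The Combined EML

For two sources of opposite kurtosis sign, the combEML switches to the AEML. A source that is spread evenly enough fails to trigger this switch.

**COROLLARY 6.** *Assume (3). For every $\epsilon>0$ and all sufficiently large $n$, the matrices $G(c)$ of Theorem 3 are combEML attractors whenever*

$$(12^{-1/2}+\epsilon)\,n^{3/2}\le t\le(\tfrac14-\epsilon)n^2 .$$

### 4.2. A General Obstruction

Fix $\kappa\in[-2,0)$ and divide all cumulants by $\kappa$. Consider any estimator $\Theta$ that is a function of the five cumulants (1). Put $\pi_0=(0,0,0,0,1)$ and $\pi_1=(1,0,0,0,1)$. Call $\Theta$ *regular* if it is twice continuously differentiable near these two points and has the following symmetries there:

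1. Changing the signs of both $\kappa_{31}$ and $\kappa_{13}$ changes the sign of $\Theta$.
2. Near $\pi_1$, exchanging the two outputs changes the sign of $\Theta$.
3. Rotating the pair by a small angle $\theta$ decreases $\Theta$ by $\theta$.

The decisive parameter is

$$\rho=\frac{\partial\Theta}{\partial\kappa_{31}}(\pi_0).$$

**THEOREM 7.** *Let $\Theta$ be regular with $\rho>0$, and assume (3) with $t=n$. For all large $n$, the iteration has a non-separating attractor $G(c)$ with $c\sim(\rho n)^{-1/3}$.*

The centroid of $\theta_w$ equals $1$ at $\pi_0$ and $4w$ at $\pi_1$. For $w>0$ this estimator is regular, with $\rho=2w-1$. Hence **every weighted estimator with $w>1/2$ has false attractors**.

### 4.3. A Lower Bound on the Variance

In the performance model of [10, Appendix A], the data are $T$ exactly whitened i.i.d. samples. Fourth-order cumulants are estimated as sample moments minus their Gaussian values. Consider a Gaussian source $x_1$ and a symmetric binary source $x_2$, at mixing angle zero.

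**COROLLARY 8.** *Let $\Theta$ be regular for $\kappa=-2$. Suppose that it has no non-separating attractor, whatever the number and kurtoses of the sources. Then its asymptotic variance in this model is at least $1/(4T)$. The weighted estimator with $w=3/5$ attains $1/(10T)$.*

For this pair and this performance model, freedom from false attractors costs a factor of at least $5/2$, or about 4 dB.

## 5. The Alternative Estimator

The AEML is not covered by Theorem 7. It can fail in another way, and with the smallest possible number of sources.

**THEOREM 9.** *Let three sources have the distinct kurtoses $(-1+\epsilon^2,-1,-11/10)$, and process the pairs in the order $(1,2),(1,3),(2,3)$. For all small $\epsilon>0$, the AEML sweep has an attracting orbit of period two. As $\epsilon\to0$, both of its points tend to the rotation that mixes sources 1 and 2 by the angle $\frac12\arctan\frac12\approx13.3^\circ$.*

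## 6. Summary, Conclusions and Outlook

The EML, combEML and AEML estimators are exact for two sources under their applicability conditions, yet each can be trapped when applied pairwise. The EML can lose the source with the largest absolute kurtosis while delivering all the others almost perfectly. When those others share a common kurtosis, the asymptotic window for this failure has been found at both ends.

Three questions remain open. We have shown that the basins of attraction have positive measure, but have not estimated it. We do not know whether the EML can fail in this way with fewer than seven sources. Finally, the weights $0<w\le1/2$ escape Theorem 7, and no convergence guarantee is claimed for them.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

The differential of step $(i,k)$ is $A\mapsto A-(JA)_{ik}E_{ik}$. For the inner product $\langle A,JA'\rangle$, this is the orthogonal projection onto $E_{ik}^\perp$. A product containing all these projections preserves the norm of $A$ only if each of them fixes $A$. That means $JA=0$, so $A=0$. The product therefore has norm below one. ∎

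### A.2. Proof of Lemma 2

We have $\kappa_{40}+\kappa_{04}=(3\gamma+\mathrm{Re}\,\xi_4)/4$. Along the rotation of one pair, $F$ is thus a constant plus $\frac14\mathrm{Re}(\xi_4e^{-4j\theta})$. When $\gamma>0$, the EML step maximizes this expression. Its derivative at zero is $\mathrm{Im}\,\xi_4=4(S_{ik}-S_{ki})$.

If $S$ is symmetric, expanding $e^AG$ gives

$$F(e^AG)=F(G)-2Q(A)+O(\|A\|^3).$$

For $K=I$ this formula appears in [5], where it is also tested on rank-two directions, as we shall do below. In particular, $\xi_4=Q(E_{ik})$.

(a) Each $\xi_4$ is positive, so the angles are smooth and vanish. Linearizing $\mathrm{Im}\,\xi_4$ gives $(JA)_{ik}=Q(E_{ik},A)/Q(E_{ik})$, where $Q(\cdot,\cdot)$ is the associated bilinear form. Lemma 1 applies with $D_{ik}=Q(E_{ik})$.

(b) A vanishing angle means that $\gamma\xi_4$ is real and positive, so $S$ is symmetric. If all $\gamma$ are positive, $F$ is nondecreasing along the nearby orbits, which converge to $G$. Hence $G$ is a local maximum. ∎

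### A.3. Proof of Theorem 3

At $c=(n+1)^{-1/2}$, the left side of (5) is zero and its right side is positive. At $c=1$ the two sides are $t$ and $1$. So a root exists. Every root in the interval has $c^2>\sigma^2$ and $\beta\le1/7$. Moreover,

$$t(c^2-\sigma^2)^{3/2}<tc(c^2-\sigma^2)<1,$$

which gives the bound on $c^2$.

*Signs.* Row $k$ has unit norm, so $\sigma^2+(1-\beta)^2=1-(n-1)\beta^2$. By (6),

$$\gamma_{0k}\ge(1-(n-1)\beta^2)^2-t(c^2+\sigma^2)^2>0 .$$

Condition (6) also gives $4t\sigma^4<1$. Hence $\gamma_{kl}\ge2(1-\beta)^4-4t\sigma^4>0$ for $k,l\ge1$. It remains to show that $Q$ is positive definite.

*Decomposition.* Let $u=n^{-1/2}\sum_{k\ge1}e_k$, $\Pi=\mathrm{span}(e_0,u)$ and $V=\Pi^\perp$. On $V$, the matrix $G$ is the identity and $S$ is $\lambda$ times the identity. In the basis $(e_0,u)$ of $\Pi$,

$$G=\begin{bmatrix}c&-b\\b&c\end{bmatrix},\qquad HK=\begin{bmatrix}-tc^3&-\sigma^2b\\-t\sigma^2b&\lambda'\end{bmatrix}.\tag{9}$$

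The skew-symmetric matrices split into three sectors:

- I: the multiples of $e_0u^T-ue_0^T$.
- II: the span of the matrices $zy^T-yz^T$ with $z\in V$ and $y\in\Pi$.
- III: the skew-symmetric matrices supported on $V$.

Permutations of $1,\dots,n$ act on these sectors as the trivial representation, two copies of the standard representation, and its exterior square. These three representations are absolutely irreducible and, for $n\ge6$, inequivalent. By Schur's lemma, the invariant form $Q$ has no cross terms between sectors. In sector II it suffices to test a single unit vector $z$.

*Sector I.* Along $G(c)$, we have $F'=4[\lambda'-c\sigma^2-tc(c^2-\sigma^2)]$. Therefore

$$\tfrac n4F''=2+3c^2-3\sigma^2-t\,(3(n+1)c^2-1)<5-2t<0,$$

so $Q$ is positive on this sector.

*Sector III.* Here $X=A$, and $Q(A)=(\lambda-3\beta^2)\|A\|_F^2=(1-3\beta)\|A\|_F^2$.

*Sector II.* Write $y=y_0e_0+y_1u$ and $v=G^Ty=v_0e_0+v_1u$. Then $X=zv^T-yz^T$, and (2) gives

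$$Q=\lambda|y|^2+y^THKv+3t\sigma^2v_0^2-3\sigma^2y_0^2-3\beta^2(y_1^2+v_1^2)-\tfrac3n(1-2\beta)(v_1-y_1)^2 .$$

Insert (9), and use $by_1=v_0-cy_0$, $bv_1=cv_0-y_0$ and (5). This yields

$$y^THKv=\lambda'(y_1v_1-y_0v_0)-t\sigma^2v_0^2+\sigma^2y_0^2 .$$

Now put $y_0=P-M$ and $v_0=P+M$. Then $y_1=(fM+dP)/b$ and $v_1=(fM-dP)/b$, so that

$$|y|^2=\frac{2M^2}d+\frac{2P^2}f,\qquad y_1v_1-y_0v_0=\frac{2M^2}d-\frac{2P^2}f,$$

$$y_1^2+v_1^2=\frac{2fM^2}d+\frac{2dP^2}f,\qquad(v_1-y_1)^2=\frac{4dP^2}f .$$

Collecting terms, with $\sigma^2=\beta f$, we obtain

$$Q=2\sigma^2\big[(t-1-\alpha)P^2+2(t+1)PM+(t-1+\Lambda)M^2\big].$$

This is positive definite by (7), and Lemma 2(a) applies. ∎

### A.4. Proof of Theorem 4(a)

It suffices to verify (6) and (7) eventually along sequences in the window for which $t$ converges in $(t_*,\infty]$. Note that $\alpha\le6$ and $\Lambda\ge2(n-3)$. Condition (7) is equivalent to

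$$\Lambda(t-1-\alpha)>4t+\alpha(t-1).$$

This holds eventually if $t\to\infty$. If $t$ has a finite limit, (5) gives $tc^3\to1$, and $\alpha=6/(1+c)^2+o(1)$. By (8), $t-1-\alpha$ then has a positive limit, and the inequality again holds eventually.

The left side of (6) is at most $t^{-1/6}+2\sqrt t/n$, whose upper limit is below one in both cases. The right side tends to one. Finally, $G_{kk}\ge1-1/n$ and $c^2<t^{-2/3}+1/n$, so the sequence is masking. ∎

### A.5. Proof of Theorem 4(b)

We use only the conclusions of Lemma 2(b), which are unaffected by changes of row sign. Assume therefore that $G_{kk}>0$ for $k\ge1$ and that $c=G_{00}\ge0$. Keep $d=1-c$ and $f=1+c$, and write

$$p=Ge_0=ce_0+L,\qquad G^Te_0=ce_0-R,\qquad\eta=\max_{k\ge1}\sqrt{1-G_{kk}^2}.$$

Then $\eta\to0$, while $|L|=|R|$ and $d$ stay away from zero. All off-diagonal entries of $G$ are at most $\eta$ in modulus. The off-diagonal part of $H$ has absolute row and column sums at most $\eta$, and hence operator norm at most $\eta$. For rows and columns with index $k\ge1$, these sums are at most $\eta^3$.

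**The lower limit.** Pass to a subsequence along which $t$ has a finite limit. We show that this limit is at least $t_*$.

*Step 1: first-order structure.* Put $\tau=tc^3$. In operator norm, $HK=\mathrm{diag}(-\tau,1,\dots,1)+o(1)$. The identity $Se_0=S^Te_0$ gives $R=\tau L+o(1)$, so $\tau\to1$. It follows that $\gamma_{0k}=1-c+o(1)$ and $\gamma_{kl}=2+o(1)$, uniformly in the pair. Hence $Q\ge0$.

Put $N=\mathrm{diag}(-1,1,\dots,1)$ and

$$y=e_0+p=fe_0+L,\qquad v=G^Ty=fe_0-R .$$

Then $|y|^2=2f$, $S=NG^T+o(1)$ and $Sy=-y+o(1)$.

*Step 2: $I+S$ is uniformly bounded below on $y^\perp$.* Otherwise, along a subsequence, there are unit vectors $z\perp y$ with $Sz=-z+o(1)$. Coordinate $0$ of this relation gives $(G^Tz)_0=z_0+o(1)$. Orthogonality to $y$ gives $(G^Tz)_0=-z_0$. Both quantities therefore tend to zero.

For $A=zy^T-yz^T$ it follows that $X_{00}=o(1)$, so

$$Q(A)\le-2|y|^2+o(1)+3t\big(X_{00}^2+\eta^2\|X\|_F^2\big)<0 .$$

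This contradicts Step 1.

*Step 3: the rows and columns of $G$.* For $k\ge1$, the three identities $S=GKH^T$, $S=HKG^T$ and $S^2=HK^2H^T$ give, respectively,

$$Se_k=Ge_k+O(\eta^2),\qquad Se_k=NG^Te_k+o(\eta),\qquad S^2e_k=e_k+O(\eta^2).$$

The second estimate uses $|G^Te_k-e_k|=O(\eta)$. Thus $r=(I-S)e_k$ is $O(\eta)$, and $(I+S)r=O(\eta^2)$. By Step 2 and $(I+S)y=o(1)$, the vector $r$ is a multiple of $y$ up to $o(\eta)$. Its coordinate $0$ is $L_k+o(\eta)$. Consequently

$$Ge_k=e_k-\frac{L_k}fy+o(\eta),\qquad G^Te_k=e_k+\frac{L_k}fv+o(\eta).\tag{10}$$

Fix $k$ attaining the maximum in $\eta$. Put $\ell=L_k$, $h=G_{kk}^3$ and $\omega_L=\sum_lL_l^4\le\eta^2$. By (10),

$$R_k=\ell+o(\eta),\qquad G_{kk}=1-\tfrac12|Ge_k-e_k|^2=1-\ell^2/f+o(\eta^2).$$

In particular, $|\ell|$ has exact order $\eta$. Since $R=L+o(1)$, we also have $\sum_lR_l^4=\omega_L+o(\eta^2)$.

*Step 4: the value of $\tau-h$.* Both $S$ and $G^TSG=G^THK$ are symmetric. Compare the $(0,k)$ and $(k,0)$ entries of each, using (10) and $|L^{\circ3}|,|R^{\circ3}|\le\eta^2$:

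$$\begin{aligned}hR_k&=\tau\ell+(1-tc)\ell^3-\ell\omega_L/f+o(\eta^3),\\ \tau R_k&=h\ell+(t-c)\ell^3-t\ell\omega_L/f+o(\eta^3).\end{aligned}$$

Eliminating $R_k$, and using $\tau,h\to1$, gives

$$2(\tau-h)=(t-1)(f\ell^2-\omega_L/f)+o(\eta^2).\tag{11}$$

*Step 5: the test direction.* Take $z=e_k+(\ell/d)e_0$ and $A=zy^T-yz^T$. Then

$$\mathrm{tr}(A^TSA)=|y|^2z^TSz+|z|^2y^TSy-2(z^Ty)(z^TSy).$$

We have the exact identities

$$S_{00}=-tc^4+\sum_lR_l^4,\qquad e_0^TSp=-tc^3,\qquad p^TSp=-t\sum_ip_i^4.\tag{12}$$

Together with Step 3, they yield

$$\begin{aligned}y^TSy&=-2f\tau-(t-1)\omega_L+o(\eta^2),& z^Ty&=2\ell/d,\\ z^TSz&=h-\ell^2(1/f+2/d+c/d^2)+o(\eta^2),\quad& z^TSy&=-2\ell/d+o(\eta).\end{aligned}$$

Since $|z|^2=1+\ell^2/d^2$ and $d+f=2$, the explicit $\ell^2$ terms cancel. By (11),

$$\mathrm{tr}(A^TSA)=2f(h-\tau)-(t-1)\omega_L+o(\eta^2)=-(t-1)f^2\ell^2+o(\eta^2).$$

Next, $X=zv^T-y(G^Tz)^T$ has $X_{00}=0$ and $X_{kk}=-2\ell+o(\eta)$. The squares of its other diagonal entries sum to $O(\eta^4)$. Moreover $X=e_kv^T-ye_k^T+O(\eta)$ in Frobenius norm. Among the off-diagonal entries, only $(k,0)$ and $(0,k)$ therefore contribute to (2) at order $\eta^2$. Hence

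$$\sum_{i,a}\kappa_aG_{ia}^2X_{ia}^2=4\ell^2-(t-1)f^2\ell^2+o(\eta^2),$$

and so

$$0\le Q(A)=2\ell^2\big[(t-1)f^2-6+o(1)\big].$$

As $f=1+t^{-1/3}+o(1)$, Equation (8) gives $\lim t\ge t_*$.

**The upper limit.** Put $\omega=\sum_ip_i^4\ge1/(n+1)$. Symmetry of $G^THK$ gives $-t(G^Tp^{\circ3})_a=\kappa_a(H^Tp)_a$ for $a\ge1$. Also $(G^Tp^{\circ3})_0=\omega$ and $\|H\|\le1$. Thus, for any positive $\kappa_1,\dots,\kappa_n$, symmetry of $S$ implies

$$t\,|p^{\circ3}-\omega p|\le\max_{a\ge1}\kappa_a.\tag{13}$$

Suppose that $t\ge(\frac14+\epsilon)n^2$ along a subsequence. With $\nu_i=p_i^2/\omega$, inequality (13) gives

$$\sum_i\nu_i(\nu_i-1)^2\le t^{-2}\omega^{-3}\to0 .$$

Uniformly in $i$, an index is therefore either *small*, with $\nu_i=o(1)$, or *large*, with $\nu_i=1+o(1)$. The small indices carry a vanishing part of $|p|^2$. Since $|L|$ stays away from zero and $|L_k|\le\eta$, at least two indices $k\ge1$ are large.

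Put $\mu=t\omega^2\ge\frac14+\epsilon-o(1)$. Sources $1,\dots,n$ contribute $1+o(1)$ to both $\gamma$ and $\xi_4$ for a pair containing output $0$. For the other pairs they contribute $2+o(1)$. Source $0$ contributes $-\mu(\nu_i+\nu_k)^2$ to $\gamma$ and $-\mu(\nu_i^2-6\nu_i\nu_k+\nu_k^2)$ to $\mathrm{Re}\,\xi_4$.

For two large indices $k,l\ge1$, we get $\xi_4>0$. Then $\gamma>0$, which forces $\mu\le\frac12+o(1)$. It follows that $\xi_4>0$ for every pair. Hence every $\gamma$ is positive, and $Q\ge0$.

If index $0$ were large, pairing it with a large index would give $\gamma=1-4\mu+o(1)<0$. So $c^2=o(\omega)$. Take $A=e_0p^T-pe_0^T$, for which column $0$ of $X$ is $e_0-cp$. By (12),

$$Q(A)\le(1+tc^4-t\omega)+6tc^2<0,$$

because $t\omega\to\infty$. This is a contradiction. ∎

### A.6. Proof of Theorem 5

Let $G$ maximize $F$, so that $S$ is symmetric. Keep $p=Ge_0$ and $\omega=\sum_ip_i^4$, and put $\Delta_a=1-\sum_iG_{ia}^4$. Comparison with $G(0)$ gives

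$$\sum_{a\ge1}\kappa_a\Delta_a+t\omega\le C:=4B+1.\tag{14}$$

By (13), $t|p^{\circ3}|\le B+C$. As $t\to\infty$, we thus have $|p|_\infty\to0$ and $t|p|_\infty^4\to0$.

We claim that, for large $t$, every pair has $\gamma>0$ at every maximizer. Otherwise there is a sequence of counterexamples with $t\to\infty$ and pairs $(i,k)$ such that

$$\sum_{a\ge1}(G_{ia}^4+G_{ka}^4)\le4t|p|_\infty^4\to0 .$$

Choose a unit vector $y\in\mathrm{span}(e_i,e_k)$ orthogonal to $p^{\circ3}$. Then $Sy=GKH^Ty\to0$. The unit vector $v=G^Ty$ has $|v|_\infty\to0$, and

$$Sy=HKv=-tv_0\,p^{\circ3}+\sum_{a\ge1}\kappa_av_aHe_a .$$

The first term tends to zero. By (14), at most $2C$ columns have $\Delta_a\ge1/2$, and their contribution also tends to zero.

Each remaining column of $G$ has an entry whose square is at least $1-\Delta_a>1/2$. These entries lie in distinct rows $i(a)$, and $He_a$ is within $3\Delta_a$ of $\pm e_{i(a)}$. Replacing $He_a$ by that vector changes the sum by at most $3C|v|_\infty$. Since $\kappa_a\ge1$, we obtain $|Sy|\ge1-o(1)$. This contradiction proves the claim.

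By compactness, all $\gamma$ are positive on $\{F>\max F-\epsilon\}$ for some $\epsilon\in(0,1]$. No EML step decreases $F$ there, whatever angle is chosen when $\xi_4=0$. The set is therefore invariant. On it, the comparison that gave (14) yields $t\omega\le4B+2$. ∎

### A.7. Proof of Corollary 6

We show that $|\xi_4|>|\xi_2|$ for all pairs at $G(c)$. The combEML then coincides with the EML nearby, and Theorem 4(a) applies.

Put $\mu=t/n^2$ and $\chi=nc^2$. By Theorem 3, $\chi$ is bounded and $\chi>b^2\to1$. Equation (5) gives

$$tn^{-3/2}\sqrt\chi\,(\chi-b^2)\to1,$$

so $\limsup\chi<3$.

For $k,l\ge1$, we have $\xi_4=2+4\mu+o(1)$ and $|\xi_2|=4\mu+o(1)$. For the pair $(0,k)$, the cumulants (1) are

$$(-\mu\chi^2,\,-\mu\chi^{3/2},\,-\mu\chi,\,-\mu\chi^{3/2},\,1-\mu)+O(1/n),$$

and $1/n=o(\mu)$. Since $\kappa_{31}=\kappa_{13}$ exactly,

$$\begin{aligned}|\xi_4|^2-|\xi_2|^2&=4(\kappa_{40}-3\kappa_{22})(\kappa_{04}-3\kappa_{22})-16\kappa_{31}^2\\&=4\mu\chi\big[(3-\chi)(1-\mu+3\mu\chi)-4\mu\chi^2+o(1)\big].\end{aligned}$$

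Along a subsequence with $\mu\to0$, the bracket is $3-\chi+o(1)$. Along one where $\mu$ has a positive limit, $\chi\to1$ and the bracket tends to $2$. It is eventually positive in both cases. ∎

### A.8. Proof of Theorem 7

The three symmetries give

$$\nabla\Theta(\pi_0)=(0,\rho,0,-1,0),\qquad\nabla\Theta(\pi_1)=(0,\tfrac12,0,-\tfrac12,0).$$

By symmetry 1, $\Theta$ vanishes when $\kappa_{31}=\kappa_{13}=0$. Its derivatives with respect to the *even* cumulants $\kappa_{40},\kappa_{22},\kappa_{04}$ are therefore $O(|\kappa_{31}|+|\kappa_{13}|)$.

*The fixed point.* Take $c=(\tau/n)^{1/3}$, with $\tau$ in a compact neighbourhood of $1/\rho$ in $(0,\infty)$. The pairs with $k,l\ge1$ have cumulants $\pi_1+O(1/n)$, and their angles vanish by symmetry 2. The cumulants of the pairs $(0,k)$ tend to $\pi_0$. By (4), their common angle is $\sigma(1-\rho\tau+o(1))$, uniformly in $\tau$. It has a zero with $\tau\to1/\rho$, which we fix.

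By symmetry 3, $(JE_{ik})_{ik}=1$. The map $J$ commutes with permutations of $1,\dots,n$. It thus acts as a scalar on each of sectors I and III of Section A.3, and as a $2\times2$ matrix on $(y_0,y_1)$ in sector II.

*Sector I.* The scalar is $-b\sqrt n\,\partial\theta_{0k}/\partial c$. By (4),

$$\partial_cS_{0k}=-3\sigma tc^2+O(\sigma),\qquad\partial_cS_{k0}=O(\sigma).$$

The even cumulants have bounded derivatives in $c$ and enter with coefficients $O(\sigma)$. The scalar is therefore $(3\rho+o(1))tc^2+O(1)$. It is positive, since $tc^2\to\infty$.

*Variations in sectors II and III.* In the direction $A$,

$$\delta S=3YG^T-SA,\qquad Y=(G^{\circ2}\circ X)K,$$

$$\delta m=2(W+W^T),\qquad W=(G\circ X)K(G^{\circ2})^T .$$

In these sectors $X_{00}=0$, and $\delta S_{00}=0$ by symmetry. We also have $t\sigma^2\le1$, $\|S\|=O(1)$ and $|G^{\circ2}e_0|=O(n^{-1/2})$. Hence $\delta S$ and $\delta m$ are $O(\|A\|_F)$ in Frobenius norm.

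The even cumulants have coefficients $O(n^{-1/2})$ in the angles $\theta_{0k}$, and $O(1/n)$ in the other angles. Their total contribution to $JA$ is thus $o(\|A\|_F)$.

*Sector III.* Here $\delta S=-(1-3\beta)A$, so the scalar tends to $1$.

*Sector II.* Let $A=zy^T-yz^T$ with $|z|=1$. By (9),

$$Sy=-(y_1/\rho)e_0-(y_0+y_1)u+o(1),\qquad YG^T=-y_1zu^T+o(1).$$

Up to $o(1)$ in Frobenius norm, it follows that

$$\delta S_{0k}=-\frac{y_1z_k}\rho,\qquad\delta S_{k0}=-y_0z_k,\qquad\delta S_{kl}=-\frac{4y_1z_k+(y_0+y_1)z_l}{\sqrt n}.$$

Since $A_{0k}=-y_0z_k$ and $A_{kl}=y_1(z_k-z_l)/\sqrt n$, the matrix of $J$ tends to

$$\begin{bmatrix}1&-1\\-1/2&3/2\end{bmatrix}.$$

For large $n$, its trace and determinant are positive, and both off-diagonal entries $J_{01},J_{10}$ are negative.

Give the pairs $(0,k)$ weight $1$, and all other pairs weight $J_{01}/J_{10}$. The sectors remain orthogonal, and the squared norm in sector II is $y_0^2+(J_{01}/J_{10})y_1^2$. For this inner product $J$ is exactly self-adjoint and positive definite. Lemma 1 applies. ∎

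### A.9. Proof of Corollary 8

By the delta method and the gradient at $\pi_0$, the asymptotic variance is

$$\frac{\mathrm E[(\rho x_1^3x_2-x_1x_2^3)^2]}{T\kappa^2}=\frac{15\rho^2-6\rho+1}{4T}.$$

Theorem 7 forces $\rho\le0$, so this is at least $1/(4T)$. The weight $w=3/5$ has $\rho=1/5$, which gives $1/(10T)$. ∎

### A.10. Proof of Theorem 9

Write $G=\exp(\phi E_{12})G'$, where $G'$ is the rotation near the identity with axis in $\mathrm{span}(e_1,e_2)$ and last row

$$\big(\epsilon\zeta_1,\ \epsilon\zeta_2,\ \sqrt{1-\epsilon^2|\zeta|^2}\big).$$

Here $\zeta=\zeta_1+j\zeta_2=re^{j\psi}$. Put $z_1+jz_2=e^{-j\phi}\zeta$.

*Step $(1,2)$.* For the first two rows of $G'$, we have $U_1=1+O(\epsilon^2)$, $U_2=j+O(\epsilon^2)$ and $U_3=-\epsilon\zeta$. Orthogonality gives $\sum_aU_a^2=0$ and $|U_a|^2=1-\epsilon^2\zeta_a^2$ for $a=1,2$. Hence, at $G$,

$$\xi_2=\epsilon^2e^{-2j\phi}Z+O(\epsilon^4),\qquad Z=1+\zeta^2+\zeta_1^2-\zeta_2^2=1+r^2(2\cos2\psi+j\sin2\psi).$$

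In the limit $\epsilon\to0$, this step keeps $\zeta$ and sets $\phi'=\frac12\angle Z$.

*Steps $(i,3)$.* Put $k=(3+\cos4\phi)/4$ and $h=(\sin4\phi)/4$. To leading order,

$$\kappa_{40}-\kappa_{04}=\tfrac{11}{10}-k,\qquad\kappa_{13}=\tfrac{11}{10}\epsilon z_i .$$

Likewise $\kappa_{31}=-\epsilon(kz_1-hz_2)$ for $i=1$, and $\kappa_{31}=-\epsilon(kz_2+hz_1)$ for $i=2$. In the limit, the step keeps $\phi$ and subtracts $\theta/\epsilon$ from $z_i$. The two steps thus act successively as

$$z_1\leftarrow-\Gamma z_2,\qquad z_2\leftarrow\Gamma z_1,\qquad\Gamma(\phi)=\frac{\sin4\phi}{7/5-\cos4\phi}.$$

*The limiting sweep.* Altogether,

$$\phi'=\tfrac12\angle Z,\qquad\zeta'=-e^{j\phi'}\,\Gamma(\phi')\big(1+j\Gamma(\phi')\big)\,r\sin(\psi-\phi').\tag{15}$$

Take $\phi_0=\frac12\arctan\frac12$, $\psi_0=\phi_0+\pi/4$ and $r_0^2=\sqrt5/6$. At this point $Z=(2+j)/3$, $\Gamma=1$ and $\mathrm d\Gamma/\mathrm d\phi=-1$. The map (15) commutes with $\zeta\mapsto-\zeta$, and it exchanges $(\phi_0,\zeta_0)$ with $(\phi_0,-\zeta_0)$. Logarithmic differentiation gives

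$$\delta\phi'=\tfrac35\,\delta\log r+\tfrac15\,\delta\psi,\qquad\delta\log r'=\delta\log r+\delta\psi-\tfrac52\,\delta\phi',\qquad\delta\psi'=\tfrac12\,\delta\phi'.$$

The multipliers per sweep are $0$ and the eigenvalues of

$$\begin{bmatrix}-1/2&1/2\\3/10&1/10\end{bmatrix},$$

namely $(-1\pm\sqrt6)/5$. All lie inside the unit circle.

On this cycle, the rescaled centroid of step $(1,2)$ equals $\sqrt5/3$, and the centroids of the other two steps equal $1/5$. The rescaled sweep is therefore smooth in $(\phi,\zeta,\epsilon)$ near the cycle, including at $\epsilon=0$. By the implicit function theorem applied to its second iterate, the attracting cycle persists for all small $\epsilon>0$. ∎
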